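# DISCOUNTED DYNAMIC MATCHINGS AND QUASI-DYNAMIC FRACTIONAL MATCHINGS

Claude

*Autonomous unpublished manuscript*

## Abstract

Orlin showed that a matching of maximum average weight in an infinite periodic ("dynamic") graph is induced by a Q-matching, which is a packing of edges and of odd circuits of nonzero distance in the underlying finite graph. We ask whether Q-matchings still suffice when the weights are discounted. They do: for every discount factor $0<\beta<1$, some Q-matching induces dynamic matchings that cannot be improved by any change from some period onward. The past is part of the solution and is not prescribed.

A blossom algorithm finds this Q-matching in $\mathrm{poly}(n,m)(1+(1-\beta)D)$ arithmetic operations, where the finite graph has $n$ vertices, $m$ edges and largest absolute distance $D$. For rational weights, one Q-matching that is optimal for all $\beta$ sufficiently near 1 can be found in polynomial time, even with distances in binary. Tan's theorem on stable partitions of roommates is a special case.

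## 1. Introduction

The dynamic matching problem asks for a best matching in a graph that repeats over an infinite horizon. Orlin [1983a and b] solved it for the criterion of average weight per period by reducing it to the finite Q-matching problem. In this paper we consider the other standard criterion, present value. Is there still an optimal dynamic matching induced by a Q-matching, and can it be found efficiently?

Orlin's reduction averages a solution over time, and discounting invalidates that step. We replace his linear program by an equilibrium condition and solve it with a blossom algorithm. The resulting matching is, at every period, an optimal continuation of its own past. For rational data the algorithm takes polynomial time if the discount factors of the edges are written out in full (Theorem 1). In the limit of small interest rates it takes polynomial time in Orlin's original input, and it selects a maximum weight Q-matching that is also optimal in the stronger sense of Blackwell (Theorem 2).

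The discounted problem connects two theories in which odd circuits appear. For $\beta$ near 1 its solutions include Orlin's optimal Q-matchings. For $\beta=1/3$ and suitable data, the same algorithm produces the stable partitions of Tan [1991].

## 2. Dynamic Graphs and Discounting

Let $G$ be a finite directed graph with $n$ vertices and $m$ edges. Each edge $e$ has a real weight $w(e)$ and an integer distance $d(e)$, and $D=\max|d(e)|$. We allow parallel edges and loops, except for loops of distance zero.

The dynamic graph $G^\infty$ has a vertex $v^p$ for each $v\in V(G)$ and $p\in\mathbb Z$. Each edge $e=(u,v)$ has undirected copies $e^p=(u^p,v^{p+d(e)})$. A *dynamic matching* is a matching of $G^\infty$.

### Discounted Dynamic Matchings

Fix $0<\beta<1$, and give $e^p$ the *present value* $\beta^pw(e)$. Two dynamic matchings have a *common past* if they contain the same copies $e^p$ for all sufficiently negative $p$. We call $M$ *$\beta$-optimal* if

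$$\sum_{e^p\in M'\setminus M}\beta^pw(e)\;\le\;\sum_{e^p\in M\setminus M'}\beta^pw(e) \tag{2.1}$$

for every dynamic matching $M'$ having a common past with $M$. Both sums converge absolutely. The competitor $M'$ need not be periodic and may differ from $M$ forever.

**Example 1.** Let $(a,b)$ have distance 0 and weight 3, and let $(c,a)$ have distance 1 and weight 2. The average criterion selects the first edge, but for $\beta=1/2$ only the second is optimal. If the two weights are equal and positive, the average criterion is indifferent, while every $\beta<1$ selects the second edge.

The problem is a deterministic dynamic program whose state records the vertices already committed. The theory of Blackwell [1962] applies to it, as does the algorithm of O'Sullivan and Veinott [2017] for small interest rates, but the number of states can be exponential in $nD$.

Plans that optimally reproduce their own initial conditions were studied for convex production models by Hansen and Koopmans [1972] and by Dantzig and Manne [1974]. Our use of geometrically declining prices comes from that theory. Its fixed point and pivoting methods give no polynomial time bound.

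For bipartite $G$, our price conditions are those of a two-sided market with imperfectly transferable utility (Demange and Gale [1985]), and we claim no novelty for that case. Algorithms for such markets appear in Alkan [1989], in Dütting, Henzinger and Weber [2015], and in Arunachaleswaran, Barman and Rathi [2019]. Alkan and Tuncay [2014] obtain half-integral equilibria in nonbipartite markets. These do not solve our problem, because an odd circuit of distance zero cannot be rounded to a dynamic matching.

## 3. Q-Matchings and Stationary Prices

### Graph Theoretic Preliminaries

We use Orlin's terminology. A path may traverse edges in either direction, and its *distance* is the corresponding signed sum of edge distances. A circuit is *neutral* if its distance is zero and *aneutral* otherwise. A loop is an odd circuit.

A *Q-matching* is a vertex disjoint collection of non-loop edges and odd aneutral circuits. We identify it with the vector $y$ that equals 1 on its single edges, $1/2$ on its circuit edges, and 0 elsewhere.

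The copies of an aneutral circuit $C$ form $|d(C)|$ disjoint two-way infinite paths. A dynamic matching is *induced* by $y$ if it consists of all copies of the single edges and of alternate edges on each of these paths. Translation by $d(C)$ moves each path along itself by an odd number of edges. An induced matching is therefore periodic, and it contains a fraction $y_e$ of the copies of $e$. We call $y$ *$\beta$-optimal* if every dynamic matching that it induces is $\beta$-optimal.

A subgraph is *neutral* if all its circuits are neutral. If $H$ is rooted, connected and neutral, let $d_H(v)$ be the distance in $H$ from the root to $v$. Then $d(e)=d_H(v)-d_H(u)$ for each $e=(u,v)\in E(H)$. The copy $H^p$ has the vertices $v^{p+d_H(v)}$ and one copy of each edge of $H$.

### Stationary Prices

Let $\mathcal H$ be a family of rooted connected neutral subgraphs, each with an odd number of vertices. A *price system* consists of numbers $\pi_v\ge0$ for $v\in V(G)$ and $z_H\ge0$ for $H\in\mathcal H$, such that every edge $e=(u,v)$ has nonnegative *slack*

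$$s(e)=\pi_u+\beta^{d(e)}\pi_v+\sum_{H:\,e\in E(H)}\beta^{-d_H(u)}z_H-w(e). \tag{3.1}$$

An edge of slack zero is *tight*. The prices *support* $y$ if:

1. every edge used by $y$ is tight;
2. every vertex not covered by $y$ has price zero;
3. $y(E(H))=(|V(H)|-1)/2$ for all $H\in\mathcal H$.

**Lemma 1.** *A Q-matching supported by a price system is $\beta$-optimal.*

*Proof.* Let $M$ be induced by $y$. A matching has at most $(|V(H)|-1)/2$ edges in $H^p$. By condition 3, the periodic matching $M$ attains this bound on average over $p$, and hence for every $p$.

Let $M'$ have a common past with $M$, and let $\Delta$ be the incidence vector of $M'$ minus that of $M$. Write $\delta(v^p)$ for the set of edges at $v^p$. By (3.1),

$$\sum_{e,p}\beta^pw(e)\Delta(e^p)=\sum_{v,p}\beta^p\pi_v\Delta(\delta(v^p))+\sum_{H,p}\beta^pz_H\Delta(E(H^p))-\sum_{e,p}\beta^ps(e)\Delta(e^p).$$

All the sums converge absolutely. The first sum on the right is nonpositive by condition 2, and the second is nonpositive by the preceding paragraph. The third is nonnegative by condition 1. ∎

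### Neutral Blossoms

We build $\mathcal H$ by shrinking, as in Edmonds [1965] and Orlin [1983b]. At each stage $V(G)$ is partitioned among rooted connected neutral subgraphs called *nodes*. Initially the nodes are the single vertices.

The *shrunk graph* $\bar G$ has these nodes, together with all edges of $G$ that belong to no node. An edge $e=(u,v)$ from node $H$ to node $K$ has distance

$$\bar d(e)=d_H(u)+d(e)-d_K(v).$$

A neutral odd circuit of $\bar G$ with at least three nodes may be *shrunk* to a new node $H$, called a *blossom*. The circuit is the *ring* of $H$, and its nodes are the *children* of $H$. The children and the ring form a connected neutral subgraph, which we root arbitrarily to define $d_H$. We let $E(H)$ consist of all edges $e=(u,v)$ within $V(H)$ for which $d(e)=d_H(v)-d_H(u)$. Consequently every loop of $\bar G$ is aneutral.

The reverse operation is *expanding*. The family $\mathcal H$ consists of the current blossoms, including those nested inside others, so $|\mathcal H|\le n/2$.

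**Lemma 2.** *Let $\bar y$ be a Q-matching of $\bar G$, and choose a vertex in each uncovered node. By adding ring edges one can extend $\bar y$ to a Q-matching $y$ of $G$ that covers all but the chosen vertices and satisfies condition 3.*

*Proof.* Expand one blossom $H$ at a time. If $H$ is uncovered, or is covered by a single edge, distinguish the child containing the chosen vertex or the end of that edge. Pair the other children along the ring.

If $H$ lies on a circuit, that circuit enters and leaves $H$ at two children, possibly equal. Join them by the path of even length in the ring, and pair the remaining children along the ring. The circuit stays odd. Its distance is unchanged because $H$ is neutral.

Consider the degree sum of the final $y$ over $V(H)$. If $H$ was covered when expanded, the sum is $|V(H)|$, and edges outside $E(H)$ contribute 1. Otherwise the sum is $|V(H)|-1$, and they contribute 0. In both cases $2y(E(H))=|V(H)|-1$. ∎

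## 4. Alternating Trees with Gains

In Edmonds' algorithm all prices in an alternating tree move at the same speed. Under discounting the speeds differ, so the tree itself must change as the prices move. This section treats that difficulty in isolation. We need a bound that stays polynomial as $\beta\to1$.

Consider a bipartite multigraph with *outer* nodes $O$ and *inner* nodes $I$, where $|O|=|I|+1$. Put $N=|O|+|I|$ and fix a node $r$. We call the edges *links*. A link $e=ij$, always written with $i\in O$ and $j\in I$, has a *gain* $g_e>0$, a constant $c_e$, and a slack

$$s_e(x)=c_e+x_j-g_ex_i .$$

An *alternating tree* is a spanning tree in which every inner node has degree two. A vector $x$ is *balanced*, with tree $T$, if all slacks are nonnegative and vanish on the alternating tree $T$. All norms below are maximum norms.

For a node $k$, let $M_k(T)$ consist of the links of $T$ that lead away from $k$ when traversed from the inner end to the outer end. If $k$ is outer, this is a matching covering every node but $k$. If $k$ is inner, it covers $k$ twice and every other node once. Put

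$$\rho_k(T)=\prod_{e\in M_k(T)}g_e .$$

For $e=ij\in T$ we have $M_j(T)=M_i(T)+e$, so $\rho_j(T)=g_e\rho_i(T)$. Thus the vectors making $T$ tight form a line with the positive direction $\rho(T)$.

**Lemma 3.** *Let $T,T'$ be alternating trees and $S$ a nonempty proper set of nodes. Then $T$ has a link $ij$ with $i\in S$ and $j\notin S$, or $T'$ has a link $ij$ with $j\in S$ and $i\notin S$.*

*Proof.* Suppose not. Then $S$ spans $2|S\cap I|$ links of $T'$, so $2|S\cap I|\le|S|-1$. Hence $S$ has more outer than inner nodes. The same argument with $T$ applies to the complement of $S$. This contradicts $|O|=|I|+1$. ∎

**Lemma 4.** *Let $x$ and $x'$ be balanced, with trees $T$ and $T'$, for the same gains and for constants $c$ and $c'$.*

*(i) If $c=c'$ and $x'_k>x_k$ for some $k$, then this holds for all $k$, and $\rho(T')\ge\rho(T)$.*

*(ii) If all gains are 1 and $x_r=x'_r$, then $\|x-x'\|\le N\|c-c'\|$.*

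*Proof.* Put $h=x'-x$. In case (i) we have $h_j\ge g_eh_i$ on $T$ and $h_j\le g_eh_i$ on $T'$. Lemma 3 shows that $\{k:h_k>0\}$ contains every node. Since $M_k(T)$ and $M_k(T')$ have the same degrees,

$$\rho_k(T)\le\prod_{ij\in M_k(T)}h_j/h_i=\prod_{ij\in M_k(T')}h_j/h_i\le\rho_k(T').$$

In case (ii) we have $h_i-h_j\le\|c-c'\|$ on $T$ and $h_j-h_i\le\|c-c'\|$ on $T'$. Apply Lemma 3 to the sets $\{k:h_k\ge t\}$. It shows that consecutive values of $h$ differ by at most $\|c-c'\|$. One of these values is $h_r=0$. ∎

### Pivots

Starting from a balanced $x$ with tree $T$, move in the direction $\rho(T)$. Suppose that a link $e=ij$ blocks the move, so that $e$ is tight and $g_e\rho_i(T)>\rho_j(T)$. A *pivot* adds $e$ and removes the first link on the path in $T$ from $j$ to $i$. The result is again a tight alternating tree.

For $k$ in the component of $T-j$ containing $i$, the set $M_k$ is unchanged. The remaining nodes span an unchanged subtree, so their values $\rho_k$ are all multiplied by $g_e\rho_i(T)/\rho_j(T)>1$. Hence no tree recurs, and after finitely many pivots the move is never blocked. With Lemma 4(i), this gives the following.

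**Corollary 1.** *If $x$ is balanced, then for each $\theta\ge x_r$ there is exactly one balanced vector $x(\theta)$ whose coordinate $r$ equals $\theta$. It is continuous and increasing in $\theta$.*

Arunachaleswaran, Barman and Rathi [2019] likewise measure progress by a product of slopes. When the gains are close to 1, however, a pivot may achieve very little. We handle that case by deleting links in the manner of Tardos [1985]. Put $\varepsilon=1/(7N^3)$.

**Lemma 5.** *Suppose that $|g_e-1|\le\varepsilon$ for all links and that a balanced $x^*$ with $x^*_r=\theta$ exists. Then $x^*$ and a tree for it can be found in a number of operations polynomial in the size of the graph. Quantities depending on $\theta$ are only added, compared, and multiplied by quantities independent of $\theta$.*

*Proof.* We may assume $N>1$. We repeatedly delete a link that is not tight at $x^*$.

Choose any spanning tree of the remaining links, and let $x^0$ make it tight, with $x^0_r=\theta$. Put $\sigma_e=s_e(x^0)$ for the remaining links. Solve the transportation problem with costs $\sigma_e$, supply $|I|$ at each outer node, and demand $|I|+1$ at each inner node. It is feasible, since we may add the matchings $M_k(T)$, $k\in O$, of any alternating tree. Shortest augmenting paths solve it with polynomially many additions and comparisons.

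Take an optimal solution with acyclic support. The numbers $|I|$ and $|I|+1$ are coprime, so the support is connected. Every inner node has degree at least two in it, and hence exactly two. Thus the support is an alternating tree. Let $\eta$ be the dual solution with $\eta_r=0$. It is balanced for unit gains and constants $\sigma$.

If $\sigma=0$, then $x^0=x^*$ by Lemma 4(i), and we return this tree. Otherwise delete a link maximizing $\sigma_e+\eta_j-\eta_i$. The maximum is at least $\|\sigma\|/N$. Indeed, a link with $|\sigma_e|=\|\sigma\|$ closes a circuit with the first spanning tree, and the alternating sum of these quantities around that circuit is $\pm\|\sigma\|$.

To justify the deletion, put $\zeta=x^*-x^0$ and $\sigma'_e=\sigma_e+(1-g_e)\zeta_i$. Then

$$s_e(x^*)=\sigma'_e+\zeta_j-\zeta_i ,$$

so $\zeta$ is balanced for unit gains and constants $\sigma'$. Comparing it with the zero vector and zero constants, Lemma 4(ii) gives $\|\zeta\|\le N(\|\sigma\|+\varepsilon\|\zeta\|)$. Hence $\|\zeta\|\le2N\|\sigma\|$. Using Lemma 4(ii) again,

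$$\|\sigma'-\sigma\|\le2N\varepsilon\|\sigma\|,\qquad\|\zeta-\eta\|\le2N^2\varepsilon\|\sigma\|.$$

The deleted link therefore has $s_e(x^*)\ge(1/N-6N^2\varepsilon)\|\sigma\|>0$. ∎

### Moving to a Barrier

A *barrier* is an inequality $\ell(x)\le c$, where $\ell$ is a nonzero linear form with nonnegative coefficients.

**Lemma 6.** *Suppose that every gain is $\beta^k$ for an integer $k$ with $|k|\le\kappa$. Suppose that $0$ is balanced, with a given tree, and satisfies a nonempty finite set of barriers. Then one can find a balanced $x\ge0$, with its tree, that satisfies all the barriers and at least one with equality. The number of operations is $1+(1-\beta)\kappa$ times a polynomial in the numbers of nodes, links and barriers.*

*Proof.* We proceed in rounds. A round begins with a balanced $x$ that satisfies the barriers and has tree $T$. Put $\hat g_e=g_e\rho_i(T)/\rho_j(T)$, and let

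$$F=\{e:(1+\varepsilon)^{-1}\le\hat g_e\le1+\varepsilon\}.$$

Then $T\subseteq F$. Let $x(\theta)$ be the curve of Corollary 1 for the links of $F$ alone. Dividing each coordinate $x_k$ by $\rho_k(T)$, and each slack $s_e$ by $\rho_j(T)$, turns the gains into $\hat g$. So Lemma 5 evaluates this curve. Call $\theta$ *admissible* if $x(\theta)$ satisfies all link inequalities and all barriers.

We now use the parametric search of Megiddo [1979]. Maintain an interval $(a,b)$, initially $(x_r,\infty)$, in which $a$ is admissible and $b$ is inadmissible or infinite. Run Lemma 5 with $\theta$ unspecified. Each comparison asks for the sign of an affine function of $\theta$. If the function changes sign inside $(a,b)$, evaluate the curve at its root. Make the root the new $a$ if it is admissible, and the new $b$ otherwise. The comparison now has one outcome throughout the interval. This does not require the admissible values to form an interval.

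The run yields a tree $T_1$ that is tight at $x(\theta)$ throughout the final interval and, by continuity, at its finite endpoints. Move from $x(a)$ in the direction $\rho(T_1)$ as far as all links and barriers permit. The move ends before $b$, so it is blocked by a barrier or by a link $e\notin F$. In the first case we stop. In the second we pivot on $e$, obtaining the tree $T_2$ for the next round.

Lemma 4(i), applied to $F$, and the analysis of pivots give $\rho(T)\le\rho(T_1)\le\rho(T_2)$. Since $e=ij\in T_2$,

$$\hat g_e=\frac{\rho_j(T_2)/\rho_j(T)}{\rho_i(T_2)/\rho_i(T)}.$$

Both ratios are at least 1, and $e\notin F$, so one of them exceeds $1+\varepsilon$. Thus $\prod_k\rho_k$ grows by a factor greater than $1+\varepsilon$. This product is a power of $\beta$ with an integer exponent of absolute value at most $N^2\kappa$. The number of rounds is therefore at most

$$1+2N^2\kappa\min\Big\{1,\frac{\ln(1/\beta)}{\ln(1+\varepsilon)}\Big\}=1+O\big(N^5(1-\beta)\kappa\big).\qquad∎$$

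## 5. Q-Matchings Induce Discount Optimal Dynamic Matchings

### The Algorithm

We maintain a shrunk graph $\bar G$, a price system in which all ring edges are tight, and a Q-matching $\bar y$ of $\bar G$ on tight edges. Initially there are no blossoms, $\bar y$ is empty, and every vertex has price $\max\{0,\max_ew(e)\}$.

A node is *settled* if it is covered by $\bar y$ or contains a vertex of price zero. While some node is unsettled, we begin a *phase* with a tree $T$ consisting of that node, labelled outer. During the phase, $T$ is an alternating tree on its own nodes, its edges are tight, and $\bar y$ covers only nodes outside $T$.

A *price step* chooses numbers $x_H\ge0$ for the nodes of $T$. Let $\tau_H$ be $-1$, $+1$ or $0$ according as $H$ is outer, inner or outside $T$. We make the changes

$$\pi_v\leftarrow\pi_v+\tau_H\beta^{-d_H(v)}x_H\quad(v\in V(H)),\qquad z_H\leftarrow z_H-2\tau_Hx_H, \tag{5.1}$$

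the second only when the node $H$ is a blossom. The slacks in $E(H)$ are unchanged. The slack of an edge $e=(u,v)$ of $\bar G$ from $H$ to $K$ increases by

$$\beta^{-d_H(u)}\big(\tau_Hx_H+\tau_K\beta^{\bar d(e)}x_K\big).$$

After scaling, an edge between an outer and an inner node is thus a link with gain $\beta^{\pm\bar d(e)}$, where $|\bar d(e)|\le nD$. Only four other kinds of constraint can be violated, and each is a barrier:

- (a) $\pi_v\ge0$, for a vertex in an outer node $H$;
- (b) $s(e)\ge0$, for an edge joining an outer node $H$ to a node $K$ outside $T$;
- (c) $s(e)\ge0$, for an edge or loop with both ends in outer nodes;
- (d) $z_H\ge0$, for an inner blossom $H$.

There is always a barrier of type (a). Apply Lemma 6, make the changes (5.1), and replace $T$ by the tree returned. Then act on one tight barrier as follows. If the phase has not ended, take another price step.

**Case (a).** Add $M_H(T)$ to $\bar y$ and end the phase.

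**Case (b).** Suppose that a single edge $f$ of $\bar y$ joins $K$ to a node $K'$. Remove $f$ from $\bar y$, and add $e$ and $f$ to $T$, with $K$ inner and $K'$ outer.

Otherwise $K$ is uncovered or lies on a circuit of $\bar y$. If it lies on a circuit, replace that circuit by alternate edges covering its other nodes. In either event add $e$ and $M_H(T)$ to $\bar y$, and end the phase.

**Case (c).** The graph $T+e$ contains an odd circuit $C$. Every inner node of $C$ has both of its tree edges on $C$. Contracting $C$ therefore gives an alternating tree $T'$ in which $C$ is outer.

If $C$ is aneutral, add $C$ and $M_C(T')$ to $\bar y$, and end the phase. If $C$ is neutral, it is not a loop. Shrink it to a blossom of price zero and continue with $T'$.

**Case (d).** Expand $H$. Its two tree edges meet two children, possibly equal. Replace $H$ in $T$ by the even ring path between them, labelled inner, outer, …, inner. Pair the other children along the ring and add these pairs to $\bar y$.

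**Lemma 7.** *After $O(n^2)$ price steps all nodes are settled. The prices then support a Q-matching of $G$.*

*Proof.* Each case preserves the stated invariants, since it uses only tight edges and creates or removes only blossoms of price zero.

Within a phase, a vertex in an outer node remains in an outer node. Hence (b) enlarges the tree at most $n$ times. A blossom created in the phase is never expanded in it, so there are at most $n/2$ shrinkings and at most $n/2$ expansions.

Nodes that leave the tree in (d) are covered, and at the end of the phase every node of the tree is settled. No other node becomes unsettled. The number of unsettled nodes therefore falls, and there are at most $n$ phases.

Finally, apply Lemma 2, choosing a vertex of price zero in each uncovered node. The result satisfies conditions 1–3. ∎

### The Size of the Numbers

Suppose that $w$ is rational. Call an expression in $\beta$ *short* if it is a quotient of two Laurent polynomials with polynomially many terms, rational coefficients of polynomial length, and exponents bounded in absolute value by $\mathrm{poly}(n,m)D$. A bounded number of arithmetic operations preserves shortness. So does a sum of polynomially many short expressions with a common denominator.

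**Lemma 8.** *Every number used by the algorithm can be maintained as a short expression.*

*Proof.* Let $H$ be a node and $v\in V(H)$. Lemma 2 gives a matching of tight ring edges that covers $V(H)-v$ and satisfies condition 3 inside $H$. Sum the equations $s(e)=0$ over this matching, multiplying the equation of an edge with tail $u$ by $\beta^{d_H(u)}$. The blossom prices contribute an amount independent of $v$. Subtracting two such sums expresses $\beta^{d_H(v)}\pi_v-\beta^{d_H(v')}\pi_{v'}$ as a signed sum of fewer than $|V(H)|$ terms $\beta^jw(e)$.

A tight edge of $\bar G$ gives $\pi_u+\beta^{d(e)}\pi_v=w(e)$. Following the tree, we obtain for any two vertices in its nodes

$$\pi_v=\pm\beta^k\pi_u+\Sigma. \tag{5.2}$$

Here $\Sigma$ is a signed sum of $O(n)$ terms $\beta^jw(e)$, and all exponents are $O(nD)$. The sign is positive when the two nodes have the same label.

After a price step, the tight barrier determines one price $\pi_u$ in the tree. In (a) it is zero. In (b) it is related as in (5.2) to an unchanged price outside the tree. In (c) the tight edge and (5.2) give $(1+\beta^k)\pi_u=\Sigma$. In (d) a ring edge of $H$ gives an equation of the same form.

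By induction over the $O(n^2)$ steps, every vertex price has the form $\Sigma+\Sigma'/(1+\beta^k)$, with $O(n^3)$ terms and exponents $O(n^3D)$. The price of a blossom changes only while it is a node, and it can then be read from a ring edge. Thus all prices and barrier constants are short. By (5.2), the link constants of a price step have a common denominator.

Within a price step, each round starts at $0$ or at a point determined by the equations of a tree and one further constraint. Substitution along the tree shows that this point is short. In Lemma 5, each quantity depending on $\theta$ has the form $A+B\theta$. Here $B$ is a sum of polynomially many signed powers of $\beta$, and $A$ is a sum of polynomially many link constants multiplied by such powers. The trial values are the roots $-A/B$. These values, the evaluations at them, and the final ratio tests are therefore short as well. ∎

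**Theorem 1.** *For every $G$ and every $0<\beta<1$ there is a $\beta$-optimal Q-matching. Given the numbers $\beta^{d(e)}$, one can find it, with supporting prices, in $\mathrm{poly}(n,m)(1+(1-\beta)D)$ arithmetic operations and comparisons. For rational $\beta$ and $w$, the running time is polynomial in $n$, $m$, $D$ and the lengths of $\beta$ and $w$.*

*Proof.* Combine Lemmas 1 and 7 with Lemma 6, taking $\kappa=nD$. By Lemma 8, all numbers have length polynomial in the stated parameters. ∎

**Theorem 2.** *For rational weights and distances written in binary, one can find in polynomial time a Q-matching that is $\beta$-optimal for every $\beta$ in some interval $(\beta_0,1)$. It is also a maximum weight Q-matching.*

*Proof.* Run the algorithm with $\beta$ as an indeterminate, keeping the short expressions of Lemma 8. Answer each comparison as it would be answered for all $\beta<1$ sufficiently near 1.

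This requires the eventual sign of a sum $\sum_{i=1}^ta_i\beta^{k_i}$ with distinct exponents and nonzero coefficients. With $\beta=\exp(-\lambda)$, the sum equals

$$\sum_{j\ge0}\frac{(-\lambda)^j}{j!}\,\mu_j,\qquad\mu_j=\sum_ia_ik_i^{\,j}.$$

By the Vandermonde determinant, one of $\mu_0,\dots,\mu_{t-1}$ is nonzero. The first such $\mu_j$ gives the sign, namely that of $(-1)^j\mu_j$. This test takes polynomial time with the exponents in binary.

Every finite initial part of the symbolic run agrees with the numerical run for all $\beta$ sufficiently near 1. When $(1-\beta)D\le1$, the numerical run takes $\mathrm{poly}(n,m)$ operations. Hence the symbolic run ends within that bound, and its output $y$ is $\beta$-optimal on an interval $(\beta_0,1)$.

Suppose that a Q-matching $y'$ has $wy'>wy$. Take a matching induced by $y$, keep its copies with $p<0$, and add the copies with $p>2D$ of a matching induced by $y'$. This is a dynamic matching, and the change gains $(wy'-wy)/(1-\beta)+O(1)$ as $\beta\to1$. That contradicts (2.1). ∎

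By Theorem 1 of Orlin [1983a], the matchings induced in Theorem 2 also have maximum average weight. Example 1 shows that not every maximum weight Q-matching has the stronger property.

## 6. Remarks on the Method

Orlin's method rounds an optimal solution of one linear program. Here the constraints on $y$ are undiscounted while those on the prices are discounted, so the two systems are not linear programming duals. Their solutions need not share an objective value.

**Example 2.** Let $\beta=1/2$, and join $a$ to $b$ by an edge $e$ of distance 0 and weight 8 and an edge $f$ of distance 2 and weight 5. The prices $\pi_a=\pi_b=4$ support both $\{e\}$ and $\{f\}$.

The dynamic graph consists of two infinite paths. Use the copies of $e$ on one and those of $f$ on the other. Every other matching with the same past leaves a vertex uncovered, and is strictly worse by the identity in Lemma 1. Thus, if the past is prescribed, the optimal continuation may never come to agree with a matching induced by a Q-matching. The freedom to choose the past is essential to Theorem 1.

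The factor $1+(1-\beta)D$ enters only through Lemma 6. We have not removed it, so for fixed $\beta$ and binary distances Theorem 1 gives a pseudopolynomial bound. We also leave open the complexity of deciding whether some $\beta$-optimal Q-matching has no odd circuit.

## 7. An Application to Stable Roommates

Let each vertex $u$ of a simple graph rank its incident edges by distinct integers $r_u(e)\in\{0,\dots,n-2\}$, with smaller ranks preferred. A vector $y\in\{0,\frac12,1\}^E$ with all degrees at most 1 is *stable* if every edge $e$ has an end $u$ such that

$$\sum\{y_f: f\text{ meets }u,\ r_u(f)\le r_u(e)\}=1.$$

Integral stable vectors are the usual stable matchings. The stable partition theorem of Tan [1991], in the form given by Aharoni and Fleiner [2003], says that a stable vector always exists.

Orient the edges arbitrarily, and for $e=(u,v)$ put

$$\beta=1/3,\qquad d(e)=r_u(e)-r_v(e),\qquad w(e)=\beta^{r_u(e)}.$$

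At either end $x$ of $e$, the copy of $e$ meeting $x^p$ is then worth $\beta^{p+r_x(e)}$. Being less preferred thus amounts to being paid later. Domaniç, Lam and Plaxton [2017] use a related encoding of two-sided preferences in a market.

**Corollary 2.** *For these data, a matching is stable if and only if it is $\beta$-optimal as a Q-matching. Moreover, the algorithm of Section 5 returns a stable vector in polynomial time.*

*Proof.* A copy of a blocking edge is worth at least three times as much as either copy that it would displace. So a $\beta$-optimal matching is stable.

Put $q_u(e)=\beta^{-r_u(e)}\pi_u$. Without blossoms, the condition $s(e)\ge0$ reads $q_u(e)+q_v(e)\ge1$. Given a stable matching, set $\pi_u=\beta^{r_u(f)}/2$ if $u$ is matched by $f$, and $\pi_u=0$ otherwise. Matched edges are tight, and every other edge has an end with $q_u(e)\ge3/2$. Lemma 1 gives the converse.

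The algorithm never forms a blossom on these data. The first ring would give a finite circuit of $G^\infty$ in which the value of each edge is the sum of the nonnegative prices $\beta^p\pi_u$ of its ends. Its most valuable edge would then be worth no more than its two neighbors together. But each neighbor is worth at most a third as much.

At termination, therefore, each edge $e$ has an end $u$ with $q_u(e)\ge1/2$. This vertex has positive price and so is covered. Each edge $f$ used at $u$ is tight, so $q_u(f)\le1<3q_u(e)$. Hence $r_u(f)\le r_u(e)$, which proves stability. The running time is polynomial because $D<n$. ∎

## References

- Aharoni, R. and T. Fleiner. 2003. On a Lemma of Scarf. *Journal of Combinatorial Theory B* 87, 72–80.
- Alkan, A. 1989. Existence and Computation of Matching Equilibria. *European Journal of Political Economy* 5, 285–296.
- Alkan, A. and A. Tuncay. 2014. Pairing Games and Markets. FEEM working paper.
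- Arunachaleswaran, E. R., S. Barman and N. Rathi. 2019. Fully Polynomial-Time Approximation Schemes for Fair Rent Division. *30th ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1807.04163.
- Blackwell, D. 1962. Discrete Dynamic Programming. *Annals of Mathematical Statistics* 33, 719–726.
- Dantzig, G. B. and A. S. Manne. 1974. A Complementarity Algorithm for an Optimal Capital Path with Invariant Proportions. *Journal of Economic Theory* 9, 312–323.
- Demange, G. and D. Gale. 1985. The Strategy Structure of Two-Sided Matching Markets. *Econometrica* 53, 873–888.
- Domaniç, N. O., C.-K. Lam and C. G. Plaxton. 2017. Group Strategyproof Pareto-Stable Marriage with Indifferences via the Generalized Assignment Game. arXiv:1707.01496.
- Dütting, P., M. Henzinger and I. Weber. 2015. An Expressive Mechanism for Auctions on the Web. *ACM Transactions on Economics and Computation* 4.
- Edmonds, J. 1965. Maximum Matching and a Polyhedron with 0,1-Vertices. *Journal of Research of the National Bureau of Standards* 69B, 125–130.
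- Hansen, T. and T. C. Koopmans. 1972. On the Definition and Computation of a Capital Stock Invariant under Optimization. *Journal of Economic Theory* 5, 487–523.
- Megiddo, N. 1979. Combinatorial Optimization with Rational Objective Functions. *Mathematics of Operations Research* 4, 414–424.
- Orlin, J. B. 1983a. Dynamic Matchings and Quasidynamic Fractional Matchings I. *Networks* 13, 551–562. Sloan Working Paper 1331-82.
- Orlin, J. B. 1983b. Dynamic Matchings and Quasidynamic Fractional Matchings II. *Networks* 13, 563–580.
- O'Sullivan, M. and A. F. Veinott, Jr. 2017. Polynomial-Time Computation of Strong and n-Present-Value Optimal Policies in Markov Decision Chains. *Mathematics of Operations Research* 42, 577–598.
- Tan, J. J. M. 1991. A Necessary and Sufficient Condition for the Existence of a Complete Stable Matching. *Journal of Algorithms* 12, 154–178.
- Tardos, É. 1985. A Strongly Polynomial Minimum Cost Circulation Algorithm. *Combinatorica* 5, 247–255.
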